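# Inferring Visibly Pushdown Parsers with Unknown Parentheses: Exhaustive Search Is Optimal up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A parser for a well-matched visibly pushdown language can be inferred from plain sentences by Sakakibara's algorithm, provided that we know which letters are opening parentheses, which are closing parentheses, and which are neither. We determine the cost of not knowing this. The inference algorithm asks membership and equivalence queries, and each conjecture is a visibly pushdown automaton with its own choice of parentheses. Over $k$ letters, trying every choice multiplies the number of queries by $3^k$.

We prove that this is optimal up to polynomial factors. There are finite languages with canonical grammars of size polynomial in $k$ that require $\Omega(3^k/k^{3/2})$ queries, even for a randomized algorithm with unlimited computing time whose conjectures are nondeterministic automata with fewer than $4^k$ states. For generalized parenthesis languages, in which each opening letter has its own closing letter, we prove a lower bound of $\Omega(4^{k/5}/k)$ in the same model. No complexity assumption is used.

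## 1. Introduction

This paper asks how much an algorithm must be told about the structure of a language in order to infer a parser for it. Sakakibara [13] infers a context-free grammar from *skeletons*, that is, derivation trees with their nonterminals erased. In the last section of his report he observes that plain sentences suffice for a parenthesis language once the algorithm is told which symbols are the parentheses, since each sentence then displays its skeleton. He extends the remark to generalized parenthesis languages [15, 16]. It applies equally to the well-matched visibly pushdown languages [2].

It is natural to hope that an improved algorithm could find the parentheses by itself. Two small grammars show the obstacle.

$$S\to aSbc,\qquad S\to\varepsilon \qquad\qquad\text{(the grammar } G_1)$$

$$S\to bSac,\qquad S\to\varepsilon \qquad\qquad\text{(the grammar } G_2)$$

A parser for $G_1$ can push on $a$, pop on $c$, and leave the stack alone on $b$. A parser for $G_2$ exchanges the roles of $a$ and $b$. A context-free conjecture can combine the two grammars. A parser whose stack operations are dictated by the input letters cannot, because if it pushes on both $a$ and $b$, then neither $bc$ nor $ac$ lowers its stack. Each conjecture must therefore commit itself to one choice of parentheses. The teacher may then give a counterexample that refutes this choice and says little about the others.

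We show that this can happen in the strongest way. An alphabet of $k$ letters can be divided into opening, closing and neutral letters in $3^k$ ways. We construct $\Omega(3^k/\sqrt k)$ languages, one for each division in a large family, such that each query rules out only $O(k)$ of them. Each language has a canonical grammar of polynomial size, so it is inferred with polynomially many queries when its division is given. Without the division, no algorithm that conjectures visibly pushdown automata can reduce the factor $3^k$ of exhaustive search by more than a polynomial. It also follows that $k\log_2 3-O(\log k)$ bits of prior information, in whatever form, are needed for polynomial inference. This is essentially enough to write down the whole division.

Section 3 gives the upper bound. Sections 4 to 6 develop a general construction for lower bounds. Section 7 applies it to visibly pushdown languages, and Section 8 to generalized parenthesis languages. Section 9 discusses earlier work and explains why the restriction on conjectures is essential.

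## 2. Basic definitions

**Definition** A *tagging* of an alphabet $\Sigma$ is a map $t:\Sigma\to\{1,0,-1\}$. The three values mark a letter as *opening*, *neutral* or *closing*. The *height* $t(w)$ of a word is the sum of the values of its letters. We write $\mathrm{low}_t(w)$ for the least height of a prefix of $w$, the empty prefix included. Thus

$$\mathrm{low}_t(uv)=\min\{\mathrm{low}_t(u),\ t(u)+\mathrm{low}_t(v)\}.\tag{1}$$

A word $w$ is *$t$-balanced* if $t(w)=\mathrm{low}_t(w)=0$. An opening letter and a later closing letter of a word are *matched* if the factor between them is balanced.

A balanced factor that contains one of two matched letters contains the other. A nonempty balanced word has a unique decomposition as $cw$ or as $awbw'$, where $c$ is neutral, $a$ is opening, $b$ is closing, and $w,w'$ are balanced.

**Definition** A *visibly pushdown grammar* over $t$ has a set of start symbols and productions of the forms

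$$A\to\varepsilon,\qquad A\to cB,\qquad A\to aBbC,$$

with $c$ neutral, $a$ opening and $b$ closing. Its language is a *well-matched visibly pushdown language*. If the pairs $(a,b)$ used in the productions form a one-to-one correspondence, the language is a *generalized parenthesis language*.

**Definition** Words $y,\tilde y$ are *congruent* for $L$ if $pyq\in L\iff p\tilde yq\in L$ for all words $p,q$. Suppose that all words of $L$ are $t$-balanced. The *index of $L$ under $t$* is the number of congruence classes that contain a $t$-balanced word (compare [1]). The *index of $L$* is the minimum of this number over such taggings.

If the index under $t$ is $n$, then $L$ has a *canonical grammar* with at most $n$ nonterminals. They are the classes $[w]$ of the balanced factors of words of $L$. The start symbols are the classes of the words of $L$. The productions are

$$[\varepsilon]\to\varepsilon,\qquad [cw]\to c[w],\qquad [awbw']\to a[w]b[w'],$$

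taken over the decompositions of all those factors. By induction, $[w]$ derives exactly the balanced words congruent to $w$.

**Definition** ([2]) A *visibly pushdown automaton* over a tagging $h$ is a nondeterministic pushdown automaton without $\varepsilon$-moves that behaves as follows.

a) On an opening letter it pushes one symbol, without reading the stack.

b) On a neutral letter it neither reads nor changes the stack.

c) On a closing letter it reads and pops the top symbol, or observes that the stack is empty.

It starts in one of its initial states with the empty stack, and accepts by final state. It may accept unbalanced words. We place no bound on its stack alphabet.

A visibly pushdown grammar with $n$ nonterminals has an equivalent automaton with $2n$ states. A state holds the current nonterminal and a bit telling whether the stack is empty. To apply $A\to aBbC$, the automaton pushes $b$, $C$ and that bit.

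**Definition** An *inference algorithm* is given $\Sigma$, with $|\Sigma|=k$, and asks a teacher two kinds of queries about an unknown language $L$ [3].

a) A *membership query* asks whether a word belongs to $L$.

b) An *equivalence query* submits a *conjecture* $H$, which is a visibly pushdown automaton over any tagging of $\Sigma$. The answer is "yes" if $L(H)=L$. Otherwise it is a *counterexample*, a word on which the two languages differ.

The algorithm *succeeds* when a conjecture is answered "yes". It need not recover any particular tagging.

**Definition** An algorithm has *overhead* $f(k)$ on a class of languages if there is a polynomial $p$ with the following property. For every language of index $n$ in the class and every teacher, with probability at least $1/2$, the algorithm succeeds and keeps both its number of queries and the number of states of each conjecture within $f(k)\,p(k,n,m)$ at every moment. Here $m$ is the length of the longest counterexample received so far, or $0$ if there is none.

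We take all bounding polynomials to be nondecreasing in each argument.

## 3. Inference algorithm by exhaustive search

We use the following form of Sakakibara's result.

**Proposition 3.1** ([13, Section 6], [14]) *Suppose that a set of skeletons with at most four children per node is accepted by a deterministic frontier-to-root tree automaton with $\nu$ states. Given membership queries for this set and a counterexample to each wrong conjecture, Sakakibara's algorithm finds a correct tree automaton after at most $\nu$ counterexamples. Its conjectures have at most $\nu$ states. Its number of queries is polynomial in $\nu$, the size of the alphabet, and the size of the largest counterexample received so far.*

Fix a tagging $t$. Let $\sigma$ label the interior nodes of skeletons, and let $\diamond$ be a new leaf symbol. Encode balanced words by

$$\mathrm{sk}(\varepsilon)=\sigma(\diamond),\quad \mathrm{sk}(cw)=\sigma(c,\mathrm{sk}(w)),\quad \mathrm{sk}(awbw')=\sigma(a,\mathrm{sk}(w),b,\mathrm{sk}(w')).$$

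Let $\mathcal A_t$ be Sakakibara's algorithm with its queries translated as follows.

- A membership query on $\mathrm{sk}(w)$ becomes a query on $w$. Any other skeleton receives the answer "no".
- From a conjectured tree automaton we keep the transitions of the three displayed shapes. They form a visibly pushdown grammar for the words $w$ such that $\mathrm{sk}(w)$ is accepted, and we submit the corresponding automaton.
- A balanced counterexample $w$ is passed back as $\mathrm{sk}(w)$, which is a counterexample for the tree automaton.

**(Algorithm of exhaustive search)**

*Input:* The alphabet $\Sigma$ and a teacher for $L$.

*Output:* A visibly pushdown automaton for $L$.

*Procedure:*

```
start A_t for every tagging t;
for j := 1, 2, 3, ... do
   for every tagging t not yet abandoned do
      run A_t up to its next unanswered query;
      if this query is not a conjecture with more than j states then
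         obtain the answer;
         if a conjecture is answered "yes" then output it and halt;
         if the answer is a counterexample that is not t-balanced
            then abandon t
            else pass the answer to A_t;
end.
```

**Proposition 3.2** *This algorithm has overhead $3^k$ on the well-matched visibly pushdown languages. Its conjectures have a number of states polynomial in $k,n,m$.*

(Proof) The finitely many answers passed to any $\mathcal A_t$ agree with some finite set of skeletons. By Proposition 3.1, $\mathcal A_t$ therefore reaches its next query, even when $t$ is unsuitable.

Let $L$ have index $n$ under $t$. Then $\mathrm{sk}(L)$ is accepted by a tree automaton whose states are the $n$ classes and a rejecting state. This tagging is never abandoned. Its conjectures have at most $2(n+1)$ states, so $\mathcal A_t$ has one query answered in every round from round $2(n+1)$ on. By Proposition 3.1, it succeeds, and the round number $j$ is always bounded by a polynomial in $k,n,m$. The first $j$ rounds ask at most $3^kj$ queries, and their conjectures have at most $j$ states. □

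## 4. Schemes and their languages

We shall construct a finite language $U$ that has no small automaton under any tagging, together with many languages $L_s\subseteq U$ of small index. Each word of $U$ will belong to nearly all the $L_s$.

A word of $U$ carries $\ell$ bits in its left half and repeats them in reverse order in its right half. After each bit on the left, the word spells a guess at a secret $s$. Under the tagging belonging to $s$, a wrong guess gives the parser a chance to save the bit in a place on the stack that survives until the right half. A correct guess gives no such chance, and the words containing one are omitted from $L_s$.

**Definition** A *scheme* over an alphabet $\Sigma$ containing $\mathtt0,\mathtt1$ consists of the following data.

1) Integers $\ell,r\ge1$, a finite set $\Lambda$ of *labels*, and a nonempty set $S\subseteq\Lambda^r$ of *secrets*.

2) For each $s\in S$, a tagging $t_s$ under which $\mathtt0,\mathtt1$ are neutral.

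3) Two words $P,P'$ of a common length $M\ge0$.

4) For $1\le i\le r$ and $\lambda\in\Lambda$, a pair of words $(u_{i,\lambda},v_{i,\lambda})$, called a *test*. For fixed $i$, distinct labels give distinct tests.

5) A finite set of pairs of words $(e,e')$, called *guards*, including $(\mathtt0,\varepsilon)$ and $(\mathtt1,\varepsilon)$.

Apart from these two guards, none of the words contains $\mathtt0$ or $\mathtt1$. For every $s\in S$, writing $t=t_s$, we require three conditions.

**(S1)** All letters of $P$ are opening and all letters of $P'$ are closing. For every guard and every $j\ge0$, the word $e^j(e')^j$ is balanced.

**(S2)** Every test $(u,v)$ has $t(u)\ge0$, $t(uv)=0$ and $\mathrm{low}_t(uv)\ge-M$.

**(S3)** If $(u,v)=(u_{i,\lambda},v_{i,\lambda})$ and $\lambda\ne s_i$, then $\mathrm{low}_t(u)<t(u)-M$ and $\mathrm{low}_t(v)<-M$.

A fourth condition concerns arbitrary taggings $h$ of $\Sigma$.

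**(S4)** Suppose that $h(e)\ge0$ and $h(ee')=0$ for every guard. Then $h(PP')=0$, and there is $z\in\Lambda^r$ such that the word $Z=u_{1,z_1}\cdots u_{r,z_r}$ satisfies $\mathrm{low}_h(Z)=0$ and $\ell\,h(Z)\le h(P)$.

The *size* of the scheme is the sum of $\ell$, $r$, $|\Lambda|$, the number of guards, and the lengths of all the words in 3), 4) and 5). The number of secrets is not counted.

**Definition** Put $T=\ell(r+1)$, and call $\mu_j=\mathtt1\mathtt0^{j+1}\mathtt1$ the $j$-th *marker*, for $1\le j\le 2T+2$. The language $U$ consists of the words

$$P\ \mu_1c_1\,\mu_2c_2\cdots\mu_{2T+1}c_{2T+1}\,\mu_{2T+2}\ P'$$

whose *cells* $c_j$ are chosen as follows.

For $1\le j\le T$, the pair $(c_j,c_{2T+2-j})$ is the $j$-th *layer*. The layers are divided into $\ell$ *blocks* of $r+1$ consecutive layers. The first layer of each block is a *bit layer*, either $(\mathtt0,\mathtt0)$ or $(\mathtt1,\mathtt1)$. Its remaining layers are

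$$(u_{1,z_1},v_{1,z_1}),\ \ldots,\ (u_{r,z_r},v_{r,z_r})$$

for some $z\in\Lambda^r$. We say that the block *spells* $z$. Different blocks are chosen independently.

The *centre* $c_{T+1}$ is either $P'P$ or $e^N(e')^N$ for a guard $(e,e')$. Here $N$ is one more than the greatest possible length of the word with its centre deleted.

**Definition** For $s\in S$, let $L_s$ be the set of words of $U$ in which no block spells $s$. A layer holding the test for $(i,\lambda)$ *deviates* from $s$ if $\lambda\ne s_i$.

Thus a word of $U$ belongs to $L_s$ exactly when each of its blocks has a deviating layer.

Outside the markers, every maximal run of $\mathtt0$'s has length $1$ or $N$, and $N>2T+3$. Hence **each marker occurs exactly once** in a word of $U$, and the word determines its cells and labels. We denote the greatest length of a word of $U$ by $m_0$. It is polynomial in the size of the scheme.

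## 5. Index of the constructed languages

In this section we fix $s\in S$ and put $t=t_s$. The height of a point between two letters is the height of the prefix ending there.

**Lemma 5.1** *Every word of $U$ is $t$-balanced. In a deviating layer, some letter of the left cell is matched with a letter of the right cell.*

(Proof) Write $(u_j,v_j)$ for the $j$-th layer, and put $\eta_j=M+t(u_1\cdots u_{j-1})$. By (S2),

$$M=\eta_1\le\eta_2\le\cdots\le\eta_{T+1}.$$

The markers consist of neutral letters, and the centre has height $0$. So $u_j$ leads from height $\eta_j$ to $\eta_{j+1}$, and $v_j$ leads back from $\eta_{j+1}$ to $\eta_j$. Within both cells the height is at least $\eta_j-M$, by (S2). Within the centre it is at least $\eta_{T+1}-M$, by (S1). It follows that the word is balanced. It also follows that every point from the end of $u_j$ to the beginning of $v_j$ has height at least $\theta=\eta_{j+1}-M$.

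If layer $j$ deviates, then by (S3) both of its cells contain points of height less than $\theta$. Take the last such point of $u_j$ and the first such point of $v_j$. Both have height $\theta-1$, and all points between them have height at least $\theta$. The letter after the former point is therefore matched with the letter before the latter. □

**Proposition 5.2** *The index of $L_s$ under $t_s$ is bounded by a fixed polynomial in the size of the scheme.*

(Proof) The words that are not factors of words of $L_s$ form one class. Let $D$ be the set of factors of words of $U$ that contain no marker. Each is a factor of $P\mu_1$, of $\mu_{2T+2}P'$, or of $\mu_jc\mu_{j+1}$ for a permitted value $c$ of cell $j$. Hence $|D|$ is polynomial.

It remains to consider a balanced factor $y$ of a word $w\in L_s$ such that $y$ contains a marker. Write

$$y=y'\,\mu_a c_a\,\mu_{a+1}\cdots c_{b-1}\,\mu_b\,y'',\qquad y',y''\in D,\quad a\le b.$$

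Call a layer *inner* if both its cells are among $c_a,\ldots,c_{b-1}$, and *split* if exactly one is. The inner layers form a final segment of the layers $1,\ldots,T$, possibly empty. The split layers are consecutive, and their cells in this list all lie on one side of the centre.

The *signature* of $y$ consists of:

1) $a,b,y',y''$;

2) those cells among $c_a,\ldots,c_{b-1}$ that belong to split layers;

3) if there are inner layers, one bit telling whether the block containing the first inner layer has a deviating inner layer.

First we count the signatures. Suppose that a split layer deviates in $w$. Since $y$ is balanced, Lemma 5.1 shows that $y$ contains a letter of the other cell of this layer. That cell must be $c_b$ if the cells in 2) lie left of the centre, and $c_{a-1}$ if they lie right of it. So at most one split layer deviates.

Every block of $w$ has a deviating layer. Three split bit layers would enclose the tests of two whole blocks, so at most two split layers are bit layers. The tests that do not deviate are determined by $s$. For given $a,b$, item 2) therefore has at most $4(1+T|\Lambda|)$ values. The number of signatures is at most

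$$8\,(2T+2)^2\,|D|^2\,(1+T|\Lambda|).$$

Next we show that factors $y,\tilde y$ with the same signature are congruent. Let $\tilde y$ occur in $\tilde w\in L_s$, and suppose that $pyq\in L_s$. Since markers occur only once, the cells of $pyq$ numbered $a,\ldots,b-1$ are those displayed in $y$. Replacing $y$ by $\tilde y$ changes only the inner layers and possibly the centre, and gives them their values in $\tilde w$. Hence $p\tilde yq\in U$.

A block with no inner layer is unchanged. The block containing the first inner layer still has a deviating layer, by item 3). Every later block is a block of $\tilde w$, and so has a deviating layer too. Thus $p\tilde yq\in L_s$. The converse follows by symmetry. □

## 6. Counterexamples and complexity

**Lemma 6.1** *Let $H$ be a visibly pushdown automaton, over any tagging $h$, with fewer than $2^{\ell/2}$ states. Then $L(H)$ and $U$ differ on a word of length at most $m_0$.*

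(Proof) We shall choose a centre $V$ and a vector $z\in\Lambda^r$ according to $h$. For $x,x'\in\{\mathtt0,\mathtt1\}^\ell$, let

$$w(x,x')=P\,X(x)\,V\,Y(x')\,P'$$

be formed like a word of $U$ in which all blocks spell $z$, except that the bit layer of block $j$ is $(x_j,x'_j)$. Here $X(x)$ extends from $\mu_1$ through $\mu_{T+1}$, and $Y(x')$ from $\mu_{T+2}$ through $\mu_{2T+2}$. This word has length at most $m_0$, and belongs to $U$ exactly when $x=x'$.

*Case 1. Some guard has $h(e)<0$ or $h(ee')<0$.*

Take $V=e^N(e')^N$ and any $z$. Let $V_1$ be a prefix of $V$ of least height. Then $h(V_1)\le-N$, and every suffix of $V_1$ has height at most $0$. Since $|PX(x)|<N$, every suffix of $PX(x)V_1$ has height at most $0$. The stack is therefore empty after this prefix, in every run. We record the state at its end.

*Case 2. Case 1 does not apply, and some guard has $h(ee')>0$.*

Again take $V=e^N(e')^N$ and any $z$. Write $V=V_1V_2$, where $V_1$ is a prefix of least height. Then $\mathrm{low}_h(V_2)=0$ and $h(V_2)\ge N$. Since $|Y(x')P'|<N$, we have $\mathrm{low}_h(V_2Y(x')P')=0$. While reading this suffix, the automaton inspects only stack symbols pushed within it. We record the state at its beginning.

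*Case 3. Every guard has $h(e)\ge0$ and $h(ee')=0$.*

In particular, $\mathtt0$ and $\mathtt1$ are neutral. Take $z$ and $Z$ from (S4), and put $V=P'P$. Then $\mathrm{low}_h(X(x))=0$ and

$$0\le h(X(x))=\ell\,h(Z)\le h(P)=-h(P').$$

Heights change by at most one per letter, so $P'$ has a shortest prefix $P''$ of height $-\ell\,h(Z)$. The factor $X(x)P''$ is $h$-balanced. A run on it neither reads nor changes the stack below its starting level. We record the states at its two ends.

In all three cases, if $H$ rejects some $w(x,x)$, we are done. Otherwise choose an accepting run for each of these $2^\ell$ words. There are fewer than $2^\ell$ possible records, so two distinct strings $x,x'$ have the same record. In Cases 1 and 2, follow the run for $x$ up to the recorded state, and the run for $x'$ afterwards. In Case 3, take the run for $x'$ and replace its part on $X(x')P''$ by the part of the other run on $X(x)P''$. We obtain an accepting run on $w(x,x')\notin U$. □

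We now allow the algorithm to receive $\beta\ge0$ bits of *advice* before it starts. The advice may be any function of the unknown language.

**Definition** A run *escapes* at an equivalence query if the answer is "yes" or is a counterexample longer than $m_0$.

The second alternative is included because a long counterexample entitles the algorithm to more queries.

**Proposition 6.2** *There are teachers for the languages $L_s$ with the following property. Take any randomized algorithm with $\beta$ bits of advice whose conjectures have fewer than $2^{\ell/2}$ states. If $s$ is uniform in $S$, the probability that the algorithm escapes within its first $q$ queries is at most*

$$2^\beta q\ell/|S|.$$

(Proof) For each such conjecture $H$, fix a word $w_H$ given by Lemma 6.1. The teacher for $L_s$ returns $w_H$ whenever it is a counterexample for $L_s$. In all other cases the teacher gives any truthful answer.

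Fix the random choices of the algorithm and an advice string. Consider the run in which membership queries are answered according to $U$ and each conjecture $H$ is answered by $w_H$. This run never escapes.

Each of its queries involves one word $w$, namely the word asked about or the counterexample. The languages $L_s$ and $U$ differ on $w$ only if $w\in U$ and one of its $\ell$ blocks spells $s$. So for all but at most $q\ell$ secrets, the teacher for $L_s$ gives exactly the first $q$ answers of this run.

Taking the union over the advice strings, the algorithm escapes within $q$ queries for at most $2^\beta q\ell$ secrets. Averaging over its random choices proves the bound. □

**Proposition 6.3** *Suppose that for every large $k$ there is a scheme over $k$ letters with $\ell=4k$, size polynomial in $k$, and a set $S_k$ of at most $3^k$ secrets. If an algorithm with $\beta(k)$ bits of advice has overhead $f(k)$ on a class containing all the resulting languages, then for large $k$,*

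$$2^{\beta(k)}f(k)\ge |S_k|/k^{O(1)}.$$

(Proof) We may assume that $f(k)\le3^k$. Let $n_0$ be the bound of Proposition 5.2, and put $B=f(k)\,p(k,n_0,m_0)$, where $p$ is the polynomial in the definition of overhead. Then $B\le f(k)k^{O(1)}<4^k$ for large $k$. Modify the algorithm so that it stops instead of submitting a conjecture with at least $4^k=2^{\ell/2}$ states.

Consider a successful run of the original algorithm that respects its bounds. Before its first escape, all counterexamples have length at most $m_0$. That escape therefore occurs within $B$ queries, and all conjectures up to and including it have at most $B$ states. It occurs in the modified algorithm as well.

Hence for every secret the modified algorithm escapes within $B$ queries with probability at least $1/2$. Proposition 6.2 gives $2^{\beta(k)}B\cdot4k\ge|S_k|/2$. □

## 7. A scheme for visibly pushdown languages

We now make the secrets correspond to a polynomial fraction of all taggings. Let $k\ge5$, $r=k-4$ and $\ell\ge1$. Put

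$$\Sigma=\{\mathtt0,\mathtt1,\langle,\rangle,a_1,\ldots,a_r\},\qquad \Lambda=\{1,0,-1\},\qquad S=\{s\in\Lambda^r: s_1+\cdots+s_r=0\}.$$

Under $t_s$, the letter $\langle$ is opening, $\rangle$ is closing, and $t_s(a_i)=s_i$. Let $M=\ell r$, $P=\langle^M$ and $P'=\rangle^M$. Define the words

$$\bar a_i=\langle^r\,a_1\cdots a_{i-1}a_{i+1}\cdots a_r\,\rangle^r,\qquad d_i=a_i^{M}\,\bar a_i^{\,2M}\,a_i^{M}.$$

The guards are $(\mathtt0,\varepsilon)$, $(\mathtt1,\varepsilon)$, $(\,\langle\,,\,\rangle\,)$, and $(\,\langle a_i\,,\ \bar a_i\rangle\,)$ for $1\le i\le r$. The tests are given in the first three columns of Table 7.1.

| $\lambda$ | $u=u_{i,\lambda}$ | $v=v_{i,\lambda}$ | $t_s(u)=-t_s(v)$ | $\mathrm{low}_{t_s}(u)$ | $\mathrm{low}_{t_s}(v)$ |
|---|---|---|---|---|---|
| $1$ | $(\langle\,\bar a_i)^{M+1}$ | $(a_i\,\rangle)^{M+1}$ | $(M+1)(1-s_i)$ | $0$ | $-t_s(u)$ |
| $-1$ | $(\langle\,a_i)^{M+1}$ | $(\bar a_i\,\rangle)^{M+1}$ | $(M+1)(1+s_i)$ | $0$ | $-t_s(u)$ |
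| $0$ | $d_i\,\langle$ | $\rangle\,d_i$ | $1$ | $-Ms_i^2$ | $-1-Ms_i^2$ |

Table 7.1

The centre $P'P$ erases the top $M$ symbols of the stack, and a wrong guess protects information from it in one of two ways. A wrong guess $\pm1$ raises the stack by more than $M$, so the information can be buried. A wrong guess $0$ lowers the stack temporarily by exactly $M$, so the information can be written just out of reach of the centre.

**Lemma 7.1** *These data form a scheme of size polynomial in $k$ and $\ell$, and $|S|\ge3^{k-6}/\sqrt k$.*

(Proof) The bound on the size and the distinctness of the tests are immediate.

Let $s\in S$. Since its coordinates sum to zero, $t_s(\bar a_i)=-s_i$. While $\bar a_i$ is read, the height rises to $r$, stays positive during the $r-1$ middle letters, and then falls steadily to $-s_i$. So $\mathrm{low}_{t_s}(\bar a_i)=\min\{0,-s_i\}$.

By (1), we may therefore calculate heights and lows as if $\bar a_i$ were one letter with value $-s_i$. In particular, $d_i$ has height $0$ and low $-Ms_i^2$. This gives the last three columns of the table, from which (S2) and (S3) follow. The word $(\langle a_i)^j(\bar a_i\rangle)^j$ rises to height $j(1+s_i)$ and returns to $0$ without becoming negative. The rest of (S1) is clear.

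For (S4), let $h$ satisfy $h(e)\ge0$ and $h(ee')=0$ for every guard. The first three guards make $\mathtt0,\mathtt1$ neutral and give $h(\langle)=-h(\rangle)\in\{0,1\}$. The other guards then give

$$h(a_1)+\cdots+h(a_r)=0,\qquad h(a_i)\ge-h(\langle)\quad(1\le i\le r).$$

If $h(\langle)=0$, these relations force $h$ to vanish on every letter, and any $z$ will do.

If $h(\langle)=1$, then $z=(h(a_1),\ldots,h(a_r))$ belongs to $S$, and $h=t_z$. By the table, each $u_{i,z_i}$ has low $0$ and height $0$ or $1$. Hence $\mathrm{low}_h(Z)=0$ and $\ell\,h(Z)\le\ell r=h(P)$. In both cases $h(PP')=0$.

Finally, the coordinate sum of a uniform vector in $\Lambda^r$ has mean $0$ and variance $2r/3$. By Chebyshev's inequality, its absolute value is less than $\sqrt r$ with probability at least $1/3$. There are at most $3\sqrt r$ such values. The value $0$ is a most likely one, since the coefficients of $(1+x+x^2)^r$ are symmetric and unimodal. Thus $|S|\ge3^r/(9\sqrt r)\ge 3^{k-6}/\sqrt k$. □

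**Theorem 7.2** *For all $k\ge5$ and $\ell\ge1$ there is a family of finite well-matched visibly pushdown languages over $k$ letters, with a teacher for each, having the following properties.*

a) *Their indices and the lengths of their words are bounded by a fixed polynomial in $k$ and $\ell$.*

b) *For every $q$ and every randomized algorithm whose conjectures are visibly pushdown automata with fewer than $2^{\ell/2}$ states, there is a language in the family on which the algorithm succeeds within $q$ queries with probability at most $q\ell\sqrt k/3^{k-6}$.*

*In particular, for $\ell=4k$, success with probability $1/2$ requires $\Omega(3^k/k^{3/2})$ queries when conjectures have fewer than $4^k$ states.*

(Proof) Apply Propositions 5.2 and 6.2, with $\beta=0$, to the scheme of Lemma 7.1. □

**Theorem 7.3** *For the inference of well-matched visibly pushdown languages with visibly pushdown automata as conjectures, the following hold.*

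a) *Overhead $3^k$ is attainable, and every attainable overhead is at least $3^k/k^{O(1)}$.*

b) *For polynomial overhead, $\lceil k\log_2 3\rceil$ bits of advice are sufficient, and $k\log_2 3-O(\log k)$ bits are necessary.*

(Proof) Both lower bounds follow from Proposition 6.3 and Lemma 7.1. The upper bound in a) is Proposition 3.2. For b), the advice names a tagging $t$ of least index, and the algorithm runs $\mathcal A_t$ alone. □

## 8. A scheme for generalized parenthesis languages

In Section 7 an opening letter can be matched with several different closing letters. The cost remains exponential when the parentheses of the unknown language come in fixed pairs. The conjectures are still allowed to be arbitrary visibly pushdown automata.

Let $k\ge7$, $r=\lfloor(k-2)/5\rfloor$, $\Lambda=\{1,2,3,4\}$ and $S=\Lambda^r$. The alphabet contains $\mathtt0,\mathtt1$ and, for $1\le i\le r$, five letters $a_{i,1},\ldots,a_{i,4},b_i$. Any remaining letters are unused. Under $t_s$, the letters $a_{i,s_i}$ are opening, the letters $b_i$ are closing, and all others are neutral.

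Put $M=0$ and $P=P'=\varepsilon$. Let $A_{i,\lambda}$ be the product, in increasing order of $\kappa$, of the three letters $a_{i,\kappa}$ with $\kappa\ne\lambda$. For each $i,\lambda$, take

$$\text{the test }\ (A_{i,\lambda},\ a_{i,\lambda}b_i)\qquad\text{and the guard }\ (a_{i,\lambda},\ A_{i,\lambda}b_i).$$

Add the guards $(\mathtt0,\varepsilon)$ and $(\mathtt1,\varepsilon)$.

**Lemma 8.1** *For every $\ell\ge1$, these data form a scheme of size polynomial in $k$ and $\ell$. The canonical grammar of $L_s$ under $t_s$ uses only the pairs $(a_{i,s_i},b_i)$.*

(Proof) Fix $s$ and erase the neutral letters. For the guard with indices $i,\lambda$, the word $e^j(e')^j$ becomes $a_{i,s_i}^jb_i^j$ or $(a_{i,s_i}b_i)^j$. This proves (S1). The test becomes $(\varepsilon,\ a_{i,s_i}b_i)$ if $\lambda=s_i$, and $(a_{i,s_i},\ b_i)$ otherwise. This proves (S2) and (S3).

Let $h$ satisfy the hypothesis of (S4). For each $i$ we have

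$$h(a_{i,\lambda})\ge0\ \ (\lambda\in\Lambda),\qquad \sum_{\lambda}h(a_{i,\lambda})=-h(b_i)\le1.$$

So at most one of the four letters is not neutral. Choose $z_i$ so that all letters of $A_{i,z_i}$ are neutral. Then all letters of $Z$ are neutral, which proves (S4).

With neutral letters erased, a word of $U$ is built outward from its centre. In the centre, $a_{i,s_i}$ is matched only with $b_i$. Each test either encloses the balanced word built so far in a pair $a_{i,s_i},b_i$, or appends that pair to it. Hence these are the only matched pairs in words of $L_s$, and so the only pairs in the canonical grammar. □

**Theorem 8.2** *For every $k\ge7$ there is a family of finite generalized parenthesis languages over $k$ letters, with indices and word lengths polynomial in $k$, having the following property. Any algorithm whose conjectures are visibly pushdown automata with fewer than $4^k$ states needs $\Omega(4^{k/5}/k)$ queries in the worst case to succeed with probability $1/2$. Every attainable overhead on the generalized parenthesis languages is at least $4^{k/5}/k^{O(1)}$.*

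(Proof) Take $\ell=4k$ in Lemma 8.1. We have $4^{(k-6)/5}\le|S|\le3^k$. Apply Propositions 5.2, 6.2 and 6.3. □

## 9. Discussions

The closest earlier work is that of Jia and Tan [11]. They pose the inference of a visibly pushdown language from queries on untagged words, with each conjecture consisting of a tagging and an automaton. They assume that the opening and closing letters are uniquely paired, and prove that there is a finite set of seed sentences from which their algorithm finds a suitable tagging. Theorem 8.2 holds under the same pairing assumption. It shows that their queries alone cannot replace the seeds at polynomial cost. We know of no earlier superpolynomial lower bound attributable to the unknown tagging. When the tagging is known, the reduction to tree automata indicated in [13] has been developed by Barbot et al. [6] and by da Silva and Yovine [8]. Section 3 simply runs this reduction for all taggings.

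The restriction on conjectures cannot be dropped. Clark [7] infers in polynomial time the context-free grammars in which each nonterminal generates mutually congruent words, using equivalence queries on arbitrary context-free grammars. The canonical grammars of Section 2 have this property. For the languages constructed here, a context-free grammar can thus be inferred from sentences with polynomially many queries, while conjectures whose structure is dictated by the letters need exponentially many. This gives a quantitative form to Sakakibara's distinction between inferring a language and inferring its structure. The hardness result of Angluin and Kharitonov [5] is of a different kind. It allows arbitrary efficiently evaluable conjectures, but concerns general context-free grammars and rests on cryptographic assumptions.

Two ingredients of our proof are standard. A teacher who answers according to a language outside the class of conjectures goes back to Angluin's approximate fingerprints [4] and to the characterizations of query complexity by Hegedüs [9] and Hellerstein et al. [10]. The splicing of runs in Lemma 6.1 is the usual fooling argument for visibly pushdown automata; see [12]. The new part is the construction of a language $U$ that defeats every tagging, although each of its words belongs to all but $\ell$ of exponentially many languages of small index.

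Our bounds are exponential in the number of letters. For a fixed alphabet, exhaustive search costs only a constant factor. The upper bound is polynomial in the index, which corresponds to the number of tree automaton states in [13], and the index may be much larger than the size of a smallest grammar. The lower bounds hold for either measure. For generalized parenthesis languages we have not determined the base of the exponential: it lies between $4^{1/5}>1.31$ and $3$.

## References

[1] Alur, R., Kumar, V., Madhusudan, P., Viswanathan, M., Congruences for visibly pushdown languages, *Proc. ICALP*, LNCS 3580 (2005), 1102–1114.

[2] Alur, R., Madhusudan, P., Visibly pushdown languages, *Proc. STOC* (2004), 202–211.

[3] Angluin, D., Learning regular sets from queries and counterexamples, *Information and Computation 75* (1987), 87–106.

[4] Angluin, D., Negative results for equivalence queries, *Machine Learning 5* (1990), 121–150.

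[5] Angluin, D., Kharitonov, M., When won't membership queries help?, *J. Comput. Sys. Sci. 50* (1995), 336–355.

[6] Barbot, B., Bollig, B., Finkel, A., Haddad, S., Khmelnitsky, I., Leucker, M., Neider, D., Roy, R., Ye, L., Extracting context-free grammars from recurrent neural networks using tree-automata learning and A\* search, *Proc. ICGI*, PMLR 153 (2021), 113–129.

[7] Clark, A., Distributional learning of some context-free languages with a minimally adequate teacher, *Proc. ICGI*, LNCS 6339 (2010), 24–37.

[8] da Silva, J. P., Yovine, S., Learning of tree automata applied to neural language acceptors, arXiv:2611.10147, 2026.

[9] Hegedüs, T., Generalized teaching dimensions and the query complexity of learning, *Proc. COLT* (1995), 108–117.

[10] Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D., How many queries are needed to learn?, *J. ACM 43* (1996), 840–862.

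[11] Jia, X., Tan, G., V-Star: Learning visibly pushdown grammars from program inputs, extended version, arXiv:2404.04201, 2024.

[12] Okhotin, A., Salomaa, K., Complexity of input-driven pushdown automata, *SIGACT News*, Vol. 45, No. 2 (2014), 47–67.

[13] Sakakibara, Y., Inferring parsers of context-free languages from structural examples, *ICOT Technical Report TR-330*, 1987.

[14] Sakakibara, Y., Learning context-free grammars from structural data in polynomial time, *Theor. Comput. Sci. 76* (1990), 223–242.

[15] Takahashi, M., Generalizations of regular sets and their application to a study of context-free languages, *Information and Control 27* (1975), 1–36.

[16] Yamasaki, H., Takahashi, M., Generalized parenthesis languages and minimization of their parenthesis parts, *Theor. Comput. Sci. 31* (1984), 1–11.
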